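\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\negl}{\mathfrak{e}}
\newcommand{\smin}{\operatorname{smin}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Cube-Root Convergence of the Deepest Curve\\ under Local Half-Region Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The curve that maximizes a sample depth is the natural median of a functional data set, and for a local depth it is the natural mode. For the half-region depth and its local version, published results on this curve stop at consistency within a family of curves fixed in advance. When the data are rough, the sample depth overfits, and comparing it with the population depth cannot give even the rate $n^{-1/4}$.

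We find the actual rate. The data are an arbitrary continuous curve plus periodic stationary Gaussian noise of regularity $H\in(0,1)$, and the depth is maximized over all continuous functions, with no smoothing or penalty. If $H>1/2$, the $L^1$ error of every deepest curve is of exact order $n^{-1/3}$, the rate of Chernoff's mode estimator on the line. If $H\le1/2$, it is of order $n^{-H/(1+H)}$ up to logarithmic factors. The rate therefore changes precisely at Brownian roughness. The proof shows that the gain from overfitting is almost unchanged by smooth shifts of the curve, so that it cancels.
\end{abstract}

\section{Introduction}
\label{SecIntroduction}
A depth function orders curves from the centre outwards, and its maximizer serves as a functional median. Local depths \citep{AR2011} look only at a neighbourhood of each point, so their maximizers play the role of modes. \citet{A2015} localized the half-region depth of \citet{LPR2011}, with the detection of modes and of mixture components among the intended uses. The basic statistical question for these uses is how far the sample deepest curve lies from the population one.

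Both papers state consistency of the maximizer, without a rate, when the search is confined to a fixed equicontinuous family. \citet{KZ2015} found a gap in the argument of \citet{LPR2011}. They showed that the depth vanishes identically for processes tied down at a point, such as Brownian motion, and for smoothed processes they proved consistency and $\sqrt n$ asymptotics of the depth values over suitably small families of curves. See also \citet{GN2015} on consistency and \citet{CC2014} on degenerate deepest points. In finite dimensions much more is known. The centre of the best-filled window of fixed size converges at rate $n^{-1/3}$ \citep{Ch1964,KP1990}, and \citet{FANV2023} develop mode estimation and clustering by local depth. We know of no published rate for the maximizer of a half-region depth in function space.

The obstacle is overfitting. Suppose that the paths have regularity $H<1$. A curve can weave between the observations and raise its sample depth by about $n^{-H/(1+H)}$, which is much more than $n^{-1/2}$. The population depth decreases only quadratically in smooth directions. The usual comparison of these two effects leads at best to the rate $n^{-H/(2+2H)}$, or $n^{-1/6}$ for locally Brownian data. Localizing the comparison does not help, because the overfitting takes place very close to the centre. This is the regime in which empirical optimizers can be slow \citep{BM1993}.

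We show that the exponent is in fact
\[
\min\left\{\frac13,\ \frac{H}{1+H}\right\},
\]
with matching upper and lower bounds, and with no logarithmic factors when $H>1/2$. An unregularized search over an infinite-dimensional, non-Donsker class thus attains the one-dimensional cube-root rate.

The method is to compare the largest sample depth in a set of curves with the largest in a shifted copy of that set. Shifting and then using concentration of the optimal value is an idea from disordered systems. It goes back to \citet{AW1990}, and the version closest to ours is Lemma 2.4 of \citet{DEP2025} on minimal surfaces in a Brownian environment; see also \citet{OPW2025}. In those surface models the energy is exactly quadratic and the environment is exactly shift invariant. Here both properties hold only approximately, and proving this is most of the work. In a related spirit, \citet{KPR2023} show that least squares over large convex classes can be slow only through its bias. Their argument relies on convexity, which the sample depth lacks.

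Section \ref{SecDepth} gives the definitions and the model. Section \ref{SecDeepest} states the main theorem and the four propositions behind it. Section \ref{SecExample} contains an example and Section \ref{SecConclusions} some final remarks. Auxiliary results and all proofs are in the Appendix.

\section{Functional Data Depth}
\label{SecDepth}
Let $T=[0,1]$. Inequalities between curves are pointwise on $T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the usual product and norms, and $\bar\theta=\int_T\theta$.

\begin{definition}[Local Half-Region Depth, \citealt{A2015}]
Let $0<\tau\le\infty$. The depth of $y\in C(T)$ with respect to a process $Y$ is
\[
ld_{HR}(y;Y,\tau)=\min\{\Pr(y\le Y\le y+\tau),\ \Pr(y-\tau\le Y\le y)\}.
\]
The sample version $ld_{HR}(y;\mathbf Y_n,\tau)$ uses the empirical measure of independent copies $Y_1,\dots,Y_n$ of $Y$.
\end{definition}
The width $\tau$ is fixed throughout. The choice $\tau=\infty$ gives the half-region depth of \citet{LPR2011}. The sample depth takes finitely many values, so it attains its maximum over $C(T)$, in general at many curves.

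Our model is $Y=m+X$, where $m\in C(T)$ is arbitrary and
\begin{equation}\label{EqModel}
X=\sum_{k\in\mathbb Z}\sqrt{\lambda_k}\,\xi_ke_k,\qquad \lambda_k=\lambda_{-k}\asymp(1+|k|)^{-1-2H},\qquad 0<H<1 .
\end{equation}
The $\xi_k$ are independent standard normal variables, $e_0=1$, and $e_k(t)=\sqrt2\cos2\pi kt$, $e_{-k}(t)=\sqrt2\sin 2\pi kt$ for $k\ge1$. So $X$ is a stationary Gaussian process on the circle obtained by joining the ends of $T$. Its increments have standard deviation of order $d(t,t')^H$, where $d$ is the distance on the circle. Translations of the circle will be called rotations.

We work with $\theta=y-m$ and $X_i=Y_i-m$. Let $P$ be the law of $X$ and $P_n$ the empirical measure. Put
\begin{gather*}
f^+_\theta(x)=\ind\{0\le x-\theta\le\tau\},\qquad f^-_\theta(x)=\ind\{-\tau\le x-\theta\le0\},\\
g^\pm_\theta=f^\pm_\theta-f^\pm_0,\qquad g^*_\theta=|g^+_\theta|+|g^-_\theta|,\qquad G(\theta)=Pf^+_\theta,\qquad p=G(0)>0 .
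\end{gather*}
By symmetry $Pf_\theta^-=G(-\theta)$. The population and sample depths of $m+\theta$ are
\[
D(\theta)=\min\{G(\theta),G(-\theta)\},\qquad D_n(\theta)=\min\{P_nf^+_\theta,P_nf^-_\theta\}.
\]
Since $G$ is log-concave \citep{Bo1974}, $D$ is maximal at $0$. Proposition \ref{PropNear} below shows that it has no other maximizer.

Positive constants $c,C$ depend only on $\tau$, $H$ and $(\lambda_k)$, and may change from line to line. We write $L=\log n$ and assume that $n$ is large. A quantity is \emph{negligible} if it is at most $Ce^{-cL^2}$. Such quantities are denoted by $\negl$, and an event is negligible if its probability is.

\section{The Deepest Curve}
\label{SecDeepest}

\subsection{Rate of convergence}

\begin{theorem}\label{TeoMain}
Assume \eqref{EqModel} and let $0<\tau\le\infty$. Let $\mathcal M_n$ be the set of all maximizers of $ld_{HR}(\cdot;\mathbf Y_n,\tau)$ over $C(T)$.
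\begin{enumerate}
\item[i.] Let $H>1/2$. For every $\varepsilon>0$ there is $M$ such that, for all large $n$, with probability at least $1-\varepsilon$, every $\hat y\in\mathcal M_n$ satisfies
\[
M^{-1}n^{-1/3}\le\|\hat y-m\|_1\le Mn^{-1/3}.
\]
\item[ii.] Let $H\le1/2$. With probability tending to one, every $\hat y\in\mathcal M_n$ satisfies
\[
(\log n)^{-C}n^{-H/(1+H)}\le\|\hat y-m\|_1\le(\log n)^Cn^{-H/(1+H)}.
\]
\end{enumerate}
In both cases $\sup_{\hat y\in\mathcal M_n}\|\hat y-m\|_\infty\le n^{-c}$ outside a negligible event.
\end{theorem}

The following heuristic explains the threshold. A perturbation of height $h$ at frequency $N$ costs about $h^2N^H$ in population depth, and it can gain about $\sqrt{hN/n}$ by chance. The two balance when $h^3=N^{1-2H}/n$. For $H>1/2$ the lowest frequencies dominate. For $H<1/2$ the highest relevant frequency, $N\approx h^{-1/H}$, dominates.

Because the depth is local, the theorem extends to a single cluster in a population that is otherwise arbitrary.

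\begin{corollary}\label{CorCluster}
Let $\tau<\infty$, $\eta>0$ and $0<\alpha\le1$. Suppose that, on the ball $\{y:\|y-m\|_\infty\le\tau+\eta\}$, the law of $Y$ equals $\alpha$ times the law of $m+X$. Then the bounds in i.\ and ii.\ hold for the maximizers of $ld_{HR}(\cdot;\mathbf Y_n,\tau)$ over $\{y:\|y-m\|_\infty\le\eta\}$.
\end{corollary}

\subsection{Small shifts of the data}

Let $\omega(r)=L(r^H+n^{-1}r^{H/2})$. A curve $x$ is \emph{regular} if $|x(t)-x(t')|\le\omega(d(t,t'))$ for all $t,t'$. Every $\theta\in C(T)$ lies between its regular envelopes
\[
\theta\dn(t)=\min_{t'}\{\theta(t')+\omega(d(t,t'))\},\qquad
\theta\up(t)=\max_{t'}\{\theta(t')-\omega(d(t,t'))\}.
\]
For regular $x$ we have $\max(x-\theta)=\max(x-\theta\dn)$ and $\max(\theta-x)=\max(\theta\up-x)$.

Fix an integer $1\le N\le n$ and at most three regular reference curves. Let $J_\rho(x)$ be the set of times at which, for some reference curve $a$, one of the functions $\pm(x-a)$ is within $\rho$ of its maximum. A function $F$ is \emph{$N$-local} if $F(x)=F(x')$ whenever $x$ and $x'$ are regular and agree on $J_{\rho}(x)\cup J_\rho(x')$, with $\rho=2\omega(1/N)$.

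An \emph{$N$-cell} is the set of all $\theta$ whose envelopes are within $\omega(1/N)$, in sup norm, of a given pair of regular curves. Take this pair and $0$ as references. For $\theta$ in the cell and regular $x$, the maximizers of $x-\theta\dn$, $\theta\up-x$ and $\pm x$ lie in $J_{2\omega(1/N)}(x)$. Hence the following are $N$-local, and so is every function of them: the values $\max(\pm(x-\theta))$ for $\theta$ in the cell, the values $\max(\pm x)$, and the locations of these last two maxima. In particular $g_\theta^\pm$ is $N$-local.

For periodic $C^2$ curves $u$, put $|u|_N=\|u\|_\infty+N^{-2}\|u''\|_\infty$. Let $\zeta(u)$ be the Gaussian score of the shift $u$, so that $\frac{d}{d\varepsilon}\E F(X+\varepsilon u)|_{\varepsilon=0}=\E F(X)\zeta(u)$ for bounded $F$. Its standard deviation is the Cameron--Martin norm $\|u\|_X$, which can be of order $N^{H+1/2}|u|_N$. For local functions the factor $N^{1/2}$ disappears.

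\begin{proposition}\label{PropLocal}
There is a constant $C_1\ge1$ with the following property. Let $F$ be $N$-local with $|F|\le1$. Let $|u|_N\le s$ and $\kappa=L^{C_1}N^Hs$. Then
\[
|\E F(X)\zeta(u)|\le\kappa\,(\E|F(X)|+\negl).
\]
If $\kappa\le1$, then also $|\E F(X+u)-\E F(X)|\le\kappa\,\E|F(X)|+\negl$.
\end{proposition}

\subsection{The population depth near its maximum}

The Hessian of $G$ at $0$ behaves like a fractional derivative of order $H$. We write $\partial_u$ for the derivative in direction $u$.

\begin{proposition}\label{PropHessian}
There is a Fourier multiplier $Qe_k=q(k)e_k$, with $q$ real and even, that has the following properties.
\begin{enumerate}
\item[i.] If $\|\theta\|_\infty\le1$, $\bar u=0$, and $\kappa$ is as in Proposition \ref{PropLocal}, then
\[
|\partial_uG(\theta)+\langle Qu,\theta\rangle|\le C\kappa\left(|G(\theta)-p|+|\bar\theta|+\|\theta\|_2^2+\negl\right).
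\]
\item[ii.] For $k\ge1$ we have $q(k)=-\partial^2_{e_k}G(0)\ge c\,k^H\log^{-C}(3k)$.
\item[iii.] If $u$ is a trigonometric polynomial of degree at most $N$, then $\|Qu\|_\infty\le CN^H\log^C(3N)\|u\|_\infty$. For every periodic $C^2$ curve, $\|Qu\|_\infty\le C\|u\|_{C^1}$.
\item[iv.] If the frequencies of $v$ lie in $N/4<|k|\le N$, then $\|Q^{-1}v\|_\infty\le CN^{-H}\log^C(3N)\|v\|_\infty$.
\end{enumerate}
\end{proposition}

Put $\Delta=L^{C_0}n^{-H/(1+H)}$. By Lemma \ref{LemUniform} we can fix $C_0\ge2$ so that $\sup|D_n-D|\le\Delta$ outside a negligible event. All maximizers of $D_n$ then lie in
\[
\Theta=\{\theta\in C(T):D(\theta)\ge p-2\Delta\}.
\]

\begin{proposition}\label{PropNear}
Every $\theta\in\Theta$ satisfies
\[
|G(\pm\theta)-p|+|\bar\theta|+\|\theta\up-\theta\dn\|_1\le C\Delta,\qquad\|\theta\|_\infty\le n^{-c}.
\]
\end{proposition}
The set $\Theta$ still contains curves of $L^1$ norm of order $\sqrt\Delta$. The next step excludes them.

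\subsection{Shifting a set of candidate curves}

For a Borel set $S\subset C(T)$ and $z\in\mathbb R$, define
\begin{align*}
\Psi_z(x_1,\dots,x_n)&=\max_{\theta\in S}\min\Big\{z+\sum_ig^+_\theta(x_i),\ \sum_ig^-_\theta(x_i)\Big\},\\
\Upsilon(z)&=n^{-1}\{\Psi_z(X_1-u,\dots,X_n-u)-\Psi_z(X_1,\dots,X_n)\}.
\end{align*}
Let $z_n=nP_n(f^+_0-f^-_0)$, an integer in $[-n,n]$. The identity $f^\pm_{\theta+u}(x)=g^\pm_\theta(x-u)+f^\pm_u(x)$ gives
\begin{equation}\label{EqShift}
\max_{\theta\in S}D_n(\theta+u)-\max_{\theta\in S}D_n(\theta)\ge\min_\pm P_ng^\pm_u+\Upsilon(z_n).
\end{equation}
If the right side is positive, then $S$ contains no maximizer of $D_n$.

Let $\mu_0=P$, let $\mu_1$ be the law of $X-u$, and let $\mu_\alpha=(1-\alpha)\mu_0+\alpha\mu_1$. We write $\E_\alpha$ for expectation when the sample is drawn from $\mu_\alpha$.

\begin{proposition}\label{PropTransfer}
Let $S$ lie in one $N$-cell, let $|u|_N\le s$, and let $\kappa=L^{C_1}N^Hs\le1/2$. Let $h\ge1/n$. Suppose that, for both signs and all $\alpha\in[0,1]$,
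\begin{equation}\label{EqHyp}
\E_\alpha\sup_{\theta\in S}|P_ng^\pm_\theta|\le\varepsilon,\qquad\E_\alpha\sup_{\theta\in S}P_ng^*_\theta\le h,
\end{equation}
and that $(\mu_1-\mu_0)g^\pm_\theta\ge\gamma$ for all $\theta\in S$. Then for each fixed $z$ and each $K\ge2$, with probability at least $1-Ce^{-K}$,
\[
\Upsilon(z)\ge\gamma-C\left(\kappa\varepsilon+\sqrt{Kh/n}+K/n\right).
\]
\end{proposition}
The size $\varepsilon$ of the overfitting enters only after multiplication by $\kappa$, which is proportional to the height of the shift. This is what removes the square root from the usual bound.

\section{Example}
\label{SecExample}
The periodic Mat\'ern process has $\lambda_k\propto(a^2+k^2)^{-H-1/2}$ with $a>0$. It is a natural noise model for daily or yearly profiles. For $H=1/2$ it is the periodic Ornstein--Uhlenbeck process. The table compares the exponent of Theorem \ref{TeoMain} with the best one available from the uniform deviation of the depth.
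\begin{center}
\begin{tabular}{lccc}
\hline
$H$ & $1/4$ & $1/2$ & $3/4$\\
\hline
From the uniform deviation & $1/10$ & $1/6$ & $3/14$\\
Theorem \ref{TeoMain} & $1/5$ & $1/3$ & $1/3$\\
\hline
\end{tabular}
\end{center}
The same rates hold for $Y(t)=m(t)+b(t)X(\phi(t))$ with the variable width $\tau b(t)$, if $b$ is positive and continuous and $\phi$ is a bi-Lipschitz bijection of $T$. Indeed, the depth of $m+b\cdot(\theta\circ\phi)$ is then the depth of $\theta$ in the original model.

\section{Concluding remarks}
\label{SecConclusions}
The deepest curve needs no smoothing to converge at the cube-root rate, up to logarithms in the Brownian case, as long as the noise is not rougher than Brownian motion. In a purely Gaussian population the sample mean is faster. The interest of the deepest curve is that it keeps its rate whatever the distribution does away from the cluster.

The theorem concerns a fixed width, the $L^1$ norm, and the periodic Gaussian model with $0<H<1$. Stationarity on the circle is used mainly to analyse the population depth and to make $Q$ a Fourier multiplier. We do not treat non-periodic noise or the modified depth. The limit law for $H>1/2$, the sharp rate in sup norm, and the correct logarithmic factor at $H=1/2$ remain open.

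\appendix
\section*{Appendix}
Section \ref{SecAux} collects standard facts and states five lemmas. Section \ref{SecProofs} gives the proofs in their logical order. All suprema are taken over Borel sets of curves, so they are universally measurable and admit universally measurable maximizers.

\section{Auxiliary properties}
\label{SecAux}
For the Gaussian facts below, see \citet{Bg1998}.

\medskip\noindent\textbf{(F1)} Write $X=Z+X^\circ$, where $Z\sim N(0,\lambda_0/2)$ is constant in time and independent of $X^\circ$. Then $X^\circ$ also satisfies \eqref{EqModel}. For every curve $a$, the variables $\max(\pm X-a)$ have densities bounded by $C$. Hence $\Pr(a\le X\le b)$ is Lipschitz in $(a,b)$ for the sup norm. It is also log-concave in $(a,b)$. Averaging over rotations therefore gives, for periodic $a$ and $b$,
\begin{equation}\label{EqAverage}
\Pr(a\le X\le b)\le\Pr(\bar a\le X\le\bar b).
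\end{equation}
In particular $G(u)\le p$ and $\partial_uG(0)=0$ for every periodic $C^2$ curve with $\bar u=0$.

\medskip\noindent\textbf{(F2)} Let $W$ be a centred stationary Gaussian process on the circle whose spectral coefficients are at most $\lambda_k$. Outside a negligible event, $2W$ is regular and $\|W\|_\infty\le L$. If the coefficients are at most $C(N+|k|)^{-1-2H}$, then $\E\|W\|_\infty\le CN^{-H}\sqrt{\log 3N}$, and for $N\le n$ we have $\|W\|_\infty\le\omega(1/N)$ outside a negligible event. These bounds follow from Dudley's inequality and Gaussian concentration.

\medskip\noindent\textbf{(F3)} Consider the Cameron--Martin norm of $X$, or of a process with coefficients $c(N+|k|)^{-1-2H}$. Its square at $v$ is at most $CN^{1+2H}(\|v\|_2^2+N^{-4}\|v''\|_2^2)$. Also $\|v'\|_\infty\le CN|v|_N$.

\medskip\noindent\textbf{(F4)} Let $t_+$ and $t_-$ be the first maximizer and the first minimizer of a path in $[0,1)$. The extrema of $X$ are almost surely attained only there \citep[Lemma 2.6]{KP1990}. Each of $t_\pm$ is uniform and independent of the rotation-invariant statistics of the path. The range $R=\max X-\min X$ has a log-concave distribution function which is positive on $(0,\infty)$. Hence $\Pr(|R-\tau|\le\varepsilon)\le C\varepsilon$.

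\medskip\noindent\textbf{(F5)} For $N\le n$, the regular curves bounded by $2L$ have an $\omega(1/N)$-net of at most $e^{CN}$ regular curves. To see this, discretize the values on a grid of $CN$ points. Consequently $\{\|\theta\|_\infty\le1\}$ is covered by $e^{CN}$ $N$-cells.

\begin{lemma}\label{LemUniform}
Let $x_1,\dots,x_k$, with $k\le n$, be independent with a common law $\mu\le CP$. Outside a negligible event, and hence also in expectation,
\[
\sup_{a,b}\Big|\sum_{i\le k}\big(\ind\{a\le x_i\le b\}-\mu\{x:a\le x\le b\}\big)\Big|\le L^Ck^{1/(1+H)}.
\]
Here $a$ and $b$ range over continuous curves and the constants $\pm\infty$.
\end{lemma}
The lemma applies to $g^\pm_\theta$, and also to $|g^\pm_\theta|=f^\pm_\theta+f^\pm_0-2f^\pm_\theta f^\pm_0$, since an intersection of order intervals is an order interval.

\begin{lemma}\label{LemContact}
Let $a\in C(T)$ and $\rho\ge1/n$. Outside a negligible event, the set on which $X-a$ is within $\rho$ of its maximum has Lebesgue measure at most $L^C\rho^{1/H}$.
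\end{lemma}

\begin{lemma}\label{LemCheck}
Let $\bar u=0$, $|u|_N\le s$ and $\kappa=L^{C_1}N^Hs\le1/2$. Then
\begin{equation}\label{EqCost}
0\le p-G(\pm u)\le C\kappa s+\negl.
\end{equation}
Let also $h\ge\Delta$, and let $S\subset\{\theta\in\Theta:\|\theta\|_1\le2h\}$ lie in one $N$-cell. Put
\[
\varepsilon=\Delta+n^{-c}h+\min\{s,\kappa(s+h)\}.
\]
Then \eqref{EqHyp} holds with $C\varepsilon$ and $Ch$ in place of $\varepsilon$ and $h$. Moreover, for $\theta\in S$,
\[
(\mu_1-\mu_0)g^\pm_\theta=-\langle Qu,\theta\rangle+O(\kappa\varepsilon),\qquad Pg^\pm_u=-\tfrac12\langle Qu,u\rangle+O(\kappa\varepsilon).
\]
\end{lemma}

A union bound lets us put $z=z_n$ in Proposition \ref{PropTransfer}, at the price of a factor $2n+1$ in the probability. For $H>1/2$ the next lemma avoids this factor.

\begin{lemma}\label{LemDecouple}
Let $H>1/2$. There is a second sample $\tilde X_1,\dots,\tilde X_n$ from $P$, independent of $z_n$, such that with probability tending to one
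\[
\Big|\sum_ig^\pm_\theta(X_i-u)-\sum_ig^\pm_\theta(\tilde X_i-u)\Big|\le n^{1/3-c}
\]
simultaneously for all curves $\theta,u$ with $\E g^*_\theta(X-u)\le n^{-1/4}$.
\end{lemma}

For the lower bounds, fix a smooth function $b\ne0$ supported in $(0,1)$, with $\int b=0$ and $\|b\|_\infty+\|b''\|_\infty\le1$. Put $b_j(t)=b(Nt-j)$ for $0\le j<N$. Let $\mathcal U$ be the set of the $2^N$ curves $s\sum_j\sigma_jb_j$ with $\sigma_j\in\{0,1\}$. They satisfy $\bar u=0$ and $|u|_N\le s$.

\begin{lemma}\label{LemGain}
Let $N$ and $s$ depend on $n$, and put $d_n=s^2+\max_{u\in\mathcal U,\pm}(p-G(\pm u))$. Suppose that $N\to\infty$, $ns/N\to\infty$ and $d_n=o(\sqrt{sN/n})$. Then, with probability tending to one, some $u\in\mathcal U$ satisfies $\min_\pm P_ng^\pm_u\ge c\sqrt{sN/n}$.
\end{lemma}

\section{Proofs}
\label{SecProofs}

\begin{proof}[Proof of Lemma \ref{LemUniform}]
We use chaining with brackets. By (F2), we may truncate $a$ and $b$ at $\pm2L$ and then replace them by $a\up$ and $b\dn$. Let $\varepsilon_j=\omega(2^{-j})$. Let $A_j$ be the order interval whose ends $a_j,b_j$ approximate $a,b$ in the $\varepsilon_j$-net of (F5). By (F1), $\mu(A_j\triangle A_{j-1})\le C\varepsilon_j$, and there are at most $e^{C2^j}$ such pairs. By Bernstein's inequality, outside a negligible event, the centred sums of $\ind_{A_j}-\ind_{A_{j-1}}$ are all at most $C(L\sqrt{k\varepsilon_j2^j}+2^jL^2)$. The centred sums of $\ind_{A_0}$ are at most $CL^2\sqrt k$.

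Stop at an index $j$ with $2^j\asymp k^{1/(1+H)}$. The original interval differs from $A_j$ only inside the set
\[
\{|\max(a_j-x)|\le\varepsilon_j\}\cup\{|\max(x-b_j)|\le\varepsilon_j\}.
\]
This set has probability at most $C\varepsilon_j$. By the same union bound it contains at most $C(k\varepsilon_j+2^jL^2)$ sample points. Adding the bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemContact}]
We may assume that $\rho L$ is smaller than a constant, since otherwise the claim is trivial. Divide the circle into an even number $k$ of equal arcs. It suffices to treat every second arc. Choose bumps $\phi_j$ with disjoint supports and $|\phi_j|_k\le C$, where $\phi_j=1$ on the $j$th chosen arc and $\phi_j=0$ on the other chosen arcs. By (F3), $\|\sum\alpha_j\phi_j\|_X^2\le Ck^{2H}\sum\alpha_j^2$. Hence, with $\sigma=ck^{-H}$, we can write $X=X'+\sigma\sum\eta_j\phi_j$ in law, where the $\eta_j$ are standard normal and independent of each other and of $X'$. Choose $k$ so that $\rho L\le\sigma\le C\rho L$.

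Given $X'$, the maxima $m_j$ of $X-a$ on the chosen arcs are independent normal variables with variance $\sigma^2$. If there are at most $L^2$ of these arcs, the bound is immediate. Otherwise choose $z$ with $\sum_j\Pr(m_j>z\mid X')=L^2$. Then $\max_j m_j>z$ with probability at least $1-e^{-L^2}$. For a standard normal $\eta$ and every real $y$,
\[
\Pr(\eta>y-1/L)\le C\Pr(\eta>y)+e^{-L^2/4}.
\]
So the number of $j$ with $m_j>z-\rho$ has conditional mean at most $CL^2$. By Chernoff's bound it is at most $CL^2$ outside a negligible event. These arcs have total length at most $CL^2/k\le L^C\rho^{1/H}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLocal}]
We prove the second statement first. Write $X=X'+W$ with independent stationary terms, where $W$ has coefficients $c(N+|k|)^{-1-2H}$. Let $w=\omega(1/N)$. Choose a cutoff $0\le\chi\le1$ that depends only on $X'$, equals $1$ on $J_{6w}(X')$, vanishes outside the $1/N$-neighbourhood of that set, and has $|\chi|_N\le C$.

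Outside a negligible event, the curves $X'$, $X+u$ and $X+\chi u$ are regular, and $\|W\|_\infty\le w$. The curves $X+u$ and $X+\chi u$ are then within $2w$ of $X'$. Their sets $J_{2w}$ therefore lie in $J_{6w}(X')$, where the two curves agree. Hence $F(X+u)=F(X+\chi u)$.

On the same event $\chi$ is supported in $J_{8w}(X')\subset J_{10w}(X)$. By Lemma \ref{LemContact}, this set has measure at most $L^C/N$ outside a negligible event. By (F3), the Cameron--Martin norm $v$ of $\chi u$ with respect to $W$ is then at most $L^CN^Hs$. This is at most $\kappa/(4L)$ if $C_1$ is large.

The norm $v$ depends only on $X'$. Given $X'$, the shift of $W$ by $\chi u$ has density $\exp(v\eta-v^2/2)$, with $\eta$ standard normal. When $v\le\kappa/(4L)$ and $|\eta|\le L$, this density is within $\kappa$ of $1$. The remaining cases contribute a negligible amount. This proves the second statement.

For the first statement we may assume $\kappa=1$, by homogeneity. Then $\|u\|_X^2\le n$ by (F3). The Cameron--Martin formula gives
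\[
|\E F(X+\varepsilon u)-\E F(X)-\varepsilon\E F(X)\zeta(u)|\le C\varepsilon^2n.
\]
Apply the second statement to $\varepsilon u$, with $\varepsilon=e^{-c'L^2}$ and $c'$ small, and divide by $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropHessian}]
In this proof $\zeta$ is the score for $X^\circ$. Proposition \ref{PropLocal} applies to $X^\circ$, and we take $C_1$ large enough for both processes.

\emph{Step 1: expansion.} Let $\varphi$ be the density of $Z$, and let $\Gamma(a,b)=\Pr(b\le Z\le\tau-a)$. Then $G(\theta)=\E\Gamma_\theta(X^\circ)$, where $\Gamma_\theta(x)=\Gamma(\max(x-\theta),\max(\theta-x))$. For a path $x$, put $a=\max x$, $b=\max(-x)$ and $R=a+b$. Define
\begin{gather*}
w_+(x)=\varphi(\tau-a)\ind\{R<\tau\},\qquad w_-(x)=\varphi(b)\ind\{R<\tau\},\\
\ell_\theta(x)=w_+(x)\,\theta(t_+)-w_-(x)\,\theta(t_-).
\end{gather*}
The function $\Gamma$ decreases in both arguments. Hence
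\[
\Gamma_\theta(x)\le\tilde\Gamma_\theta(x):=\Gamma(a-\theta(t_+),\,b+\theta(t_-)).
\]
Also, $\Gamma$ is Lipschitz, with bounded second derivatives off the line $a+b=\tau$. With $y=\max_\pm|\theta(t_\pm)|$ this gives
\[
|\tilde\Gamma_\theta-\Gamma_0-\ell_\theta|\le Cy^2+Cy\ind\{|R-\tau|\le2y\}.
\]
By (F4), the right side has mean at most $C\|\theta\|_2^2$, and $\E\ell_\theta=(\E w_+-\E w_-)\bar\theta$.

We record a consequence for later use. Put
\[
\tilde f^+_\theta(x)=\ind\{x(t_-)\ge\theta(t_-),\ x(t_+)\le\tau+\theta(t_+)\},\qquad\tilde f^-_\theta(x)=\tilde f^+_{-\theta}(-x).
\]
Conditioning on $X^\circ$ shows that $P\tilde f^+_\theta=\E\tilde\Gamma_\theta(X^\circ)$, and that
\begin{equation}\label{EqLin}
f^\pm_\theta\le\tilde f^\pm_\theta,\qquad P|\tilde f^\pm_\theta-f^\pm_0|\le C\|\theta\|_1,\qquad|P\tilde f^\pm_\theta-p|\le C(|\bar\theta|+\|\theta\|_2^2).
\end{equation}

Now let $F=\Gamma_\theta-\Gamma_0-\ell_\theta$. Its positive part has mean at most $C\|\theta\|_2^2$, and $\E F=G(\theta)-p+O(|\bar\theta|)$. Therefore
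\[
\E|F|\le C(|G(\theta)-p|+|\bar\theta|+\|\theta\|_2^2).
\]
The bilinear form $\E[\ell_\theta(X^\circ)\zeta(u)]$ is bounded in $\theta\in L^2$, and it is invariant under rotations and under time reversal. So it equals $\langle Qu,\theta\rangle$ for a real even multiplier $Q$. For $\bar u=0$ we have $\partial_uG(0)=0$, and thus
\begin{equation}\label{EqGrad}
\partial_uG(\theta)=-\E[\Gamma_\theta(X^\circ)\zeta(u)]=-\langle Qu,\theta\rangle-\E[F(X^\circ)\zeta(u)].
\end{equation}
The function $F$ is bounded and $N$-local, with references $0,\theta\up,\theta\dn$. Proposition \ref{PropLocal} now gives i.

\emph{Step 2: positivity.} Fix $k\ge1$, and take $u=e_k$ and $\theta=\varepsilon e_k$ in \eqref{EqGrad}. Then $|F|=O(\varepsilon)$ and $\E|F|=O(\varepsilon^2)$. By the Cauchy--Schwarz inequality, the last term of \eqref{EqGrad} is $o(\varepsilon)$. Hence
\[
q(k)=-\partial^2_{e_k}G(0)=\lambda_k^{-1}\E[f^+_0(X)(1-\xi_k^2)].
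\]
The function $\Pr(0\le X\le\tau\mid\xi_k=y)$ is log-concave in $y$. It is even, by the rotation through $1/(2k)$. It tends to $0$ at infinity, because $X\ge0$ forces $\sqrt{\lambda_k}|\xi_k|\le\sqrt{2\lambda_0}\,\xi_0$. So it is a nonconstant, nonincreasing function of $|y|$, and $q(k)>0$.

\emph{Step 3: upper bounds.} Let $u$ have degree at most $N$, so that $|u|_N\le C\|u\|_\infty$. Let $\theta$ be a translate of the de la Vall\'ee Poussin kernel of order $N$. Then $\langle Qu,\theta\rangle$ is a value of $Qu$, and $\|\theta\|_1\le3$, $\|\theta\|_\infty\le CN$. The function $\ell_\theta$ is $N$-local, with $\E|\ell_\theta|\le C$ and $|\ell_\theta|\le CN$. Apply Proposition \ref{PropLocal} to $\ell_\theta/(CN)$, with its parameter $n$ equal to $N$ plus a large constant. This gives the first bound in iii. The second follows by a dyadic decomposition of $u$, since $H<1$.

\emph{Step 4: a maximum principle.} Let a trigonometric polynomial $u$ attain its maximum at $t_0$. We claim that
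\begin{equation}\label{EqMax}
(Qu)(t_0)\ge-C\|u\|_\infty.
\end{equation}
Let $\chi$ be a smooth cutoff of shrinking support that equals $1$ near $t_0$. The curves $\chi u(t_0)+(1-\chi)u$ converge to $u$ in $C^1$, because $u'(t_0)=0$. By iii, it therefore suffices to treat a smooth $u$ that is constant and maximal near $t_0$.

Let $\theta\ge0$ be supported where $u$ is maximal. For $\varepsilon>0$, almost surely,
\[
\theta(t_+(X^\circ+\varepsilon u))\ge\theta(t_+(X^\circ)),\qquad\theta(t_-(X^\circ-\varepsilon u))\ge\theta(t_-(X^\circ)).
\]
Moreover, for any curve $v$ with $\|v\|_\infty\le\delta$,
\begin{equation}\label{EqWeight}
|w_\pm(x+v)-w_\pm(x)|\le C\delta+C\ind\{|R(x)-\tau|\le2\delta\}.
\end{equation}
The number $\langle Qu,\theta\rangle$ is the derivative at $\varepsilon=0$ of
\[
\E[(w_+\theta(t_+))(X^\circ+\varepsilon u)]+\E[(w_-\theta(t_-))(X^\circ-\varepsilon u)].
\]
By (F4) and the two preceding displays, it is at least $-C\|u\|_\infty\|\theta\|_1$. This proves \eqref{EqMax}.

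For a trigonometric polynomial $u$, \eqref{EqMax} bounds the right derivative of $r\mapsto\|e^{-rQ}u\|_\infty$ by $C\|e^{-rQ}u\|_\infty$. Hence
\begin{equation}\label{EqSemigroup}
\|e^{-rQ}u\|_\infty\le e^{Cr}\|u\|_\infty,\qquad r\ge0.
\end{equation}
So $e^{-rq(k)}=\int\cos(2\pi kt)\,\nu_r(dt)$ for a signed measure $\nu_r$ with total variation at most $e^{Cr}$ and total mass $e^{-rq(0)}$. Its negative part has mass $O(r)$ as $r\to0$. Therefore
\[
r^{-1}(1-e^{-rq(k)})=r^{-1}\int(1-\cos2\pi kt)\,\nu_r^+(dt)+O(1),
\]
uniformly in $k$. The square root of the integral is subadditive in $k$. Letting $r\to0$, we obtain for integers $i,j,k\ge0$
\begin{equation}\label{EqSubadd}
q(ik+j)\le2i^2(q(k)+C)+2q(j)+C.
\end{equation}

\emph{Step 5: the lower bound.} Let $N$ be large. Write $X^\circ=U+V$, where $U$ contains the frequencies $|k|\le N$. Since $\zeta(e_k)=\xi_k/\sqrt{\lambda_k}$ for $k\ne0$,
\[
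\sum_{|k|>N}\lambda_kq(k)=\E[w_+V(t_+)-w_-V(t_-)]\ge\sum_\pm\E[w_\pm(X^\circ)I_\pm],
\]
where $I_\pm=\max(\pm X^\circ)-\max(\pm U)$. We have $|I_\pm|\le\|V\|_\infty$. This norm exceeds $N^{-H}\log N$ with probability at most $Ce^{-c\log^2N}$. By \eqref{EqWeight} and (F4), replacing $w_\pm(X^\circ)$ by $w_\pm(U)$ changes the last sum by at most $CN^{-2H}\log^2N$. Likewise $\E w_-(U)\ge c$.

Let $0<r<1/(4N)$. Evaluate $\pm X^\circ$ at the maximizer of $\pm U$ and at distance $r$ from it. The increment of $V$ between these points has standard deviation at least $cr^H$. So
\[
\E[I_\pm\mid U]\ge cr^H-r\|U'\|_\infty.
\]
Also $\E\|U'\|_\infty\le CN^{1-H}\sqrt{\log N}$. The choice $r=N^{-1}(\log N)^{-1/(1-H)}$ gives
\begin{equation}\label{EqAvLower}
\sum_{|k|>N}\lambda_kq(k)\ge N^{-H}(\log N)^{-C}.
\end{equation}

Fix a large $k$. Put $l=\log k$, $N=\lceil kl^A\rceil$ and $N'=\lceil kl^B\rceil$, with constants $A<B$. In \eqref{EqAvLower}, bound the terms of frequency at most $N'$ by \eqref{EqSubadd}, with remainder $j<k$. Bound $q(j)$ and the terms of higher frequency by iii. This gives
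\[
N^{-H}l^{-C}\le C(q(k)+C)k^{-2}(N')^{2-2H}+l^Ck^HN^{-2H}+l^C(N')^{-H},
\]
where $C$ does not depend on $A$ or $B$ once $k$ is large. Take $A$ large, and then $B$ large. The last two terms are then much smaller than the left side, so $q(k)+C\ge k^Hl^{-C'}$ for some $C'$. Together with Step 2, this proves ii.

\emph{Step 6: the inverse.} Let $q_N$ be the minimum of $q$ on $N/4<|k|\le N$. For $v$ as in iv, $\|e^{-rQ}v\|_\infty\le2Ne^{-rq_N}\|v\|_\infty$. By ii, the number $r_0=q_N^{-1}\log(2N)$ is bounded uniformly in $N$. In $Q^{-1}v=\int_0^\infty e^{-rQ}v\,dr$, use \eqref{EqSemigroup} for $r\le r_0$ and the last bound for $r>r_0$. This proves iv.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropNear}]
For constants $y$, the function $G(y)$ is log-concave. Its derivative at $0$ is $-\lambda_0^{-1}\E[f^+_0(X)\bar X]<0$. Hence $G(y)\le pe^{-cy}$ for $y\ge0$.

Let $a=\int\theta\up$ and $b=\int\theta\dn$, so that $b\le\bar\theta\le a$. By (F2) and \eqref{EqAverage},
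\[
p-2\Delta\le G(\theta)\le\Pr(a\le X\le\tau+b)+\negl\le G(a)+\negl.
\]
So $a\le C\Delta$. The same argument for $-\theta$ gives $b\ge-C\Delta$. The bounds on $\bar\theta$ and $\|\theta\up-\theta\dn\|_1$ follow. Since $G$ is Lipschitz, so does the bound on $G(\pm\theta)$.

The curve $\theta\up-\theta\dn$ has modulus $2\omega$ and $L^1$ norm at most $C\Delta$. So its sup norm is at most $n^{-c}$. Hence $\vartheta=\theta\dn$ belongs to the set of periodic curves with $D\ge p-n^{-3c_1}$, for some $c_1>0$. This set is closed, convex, symmetric and invariant under rotations. It therefore contains the convolution of $\vartheta$ with $\cos2\pi kt$. That convolution is a rotation of $y_ke_k$, where $\sqrt2\,y_k$ is the modulus of the $k$th Fourier coefficient of $\vartheta$.

By Proposition \ref{PropHessian}.ii and the Cameron--Martin formula, $G(ye_k)\le p-cy^2+Ck^5|y|^3$. For $1\le k\le n^{c_1/6}$, this shows that $n^{-c_1}e_k$ is not in the set. By convexity, $y_k<n^{-c_1}$. So the Fej\'er mean of $\vartheta$ of order $\lfloor n^{c_1/6}\rfloor$ has sup norm at most $n^{-c}$. It is within $n^{-c}$ of the regular curve $\vartheta$, which completes the proof.
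\end{proof}

\begin{proof}[Proof of Proposition \ref{PropTransfer}]
\emph{The mean.} Let $\beta=(nh)^{-1/2}$ and $\smin(a,b)=-\beta^{-1}\log(e^{-\beta a}+e^{-\beta b})$. This function is within $1/\beta$ of the minimum. Its gradient is a probability vector, and its second derivatives are bounded by $\beta$. Let $\Psi^{(k)}$ be the analogue of $\Psi_z$ for the first $k$ points, with $\smin$ in place of $\min$. Choose a maximizer $\theta_k$ that is symmetric in these points. Let $(\pi_k^+,\pi_k^-)$ be the gradient of $\smin$ at the optimum, and put $\ell_k=\pi^+_kg^+_{\theta_k}+\pi^-_kg^-_{\theta_k}$.

Consider the influence of the last point,
\[
I(x)=\Psi^{(n)}(x_1,\dots,x_{n-1},x)-\Psi^{(n-1)}(x_1,\dots,x_{n-1}).
\]
Use $\theta_{n-1}$ as a candidate in $\Psi^{(n)}$, and $\theta_n$ as a candidate in $\Psi^{(n-1)}$. This gives
\[
\ell_{n-1}(x_n)-C\beta g^*_{\theta_{n-1}}(x_n)\le I(x_n)\le\ell_n(x_n)+C\beta g^*_{\theta_n}(x_n).
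\]
By exchangeability and \eqref{EqHyp}, the right side has $\E_\alpha$-mean at most $\varepsilon+C\beta h$. By Jensen's inequality, $|\mu_\alpha g^\pm_\theta|\le\varepsilon$ and $\mu_\alpha g^*_\theta\le h$ for all $\theta\in S$. Put $F=I-\ell_{n-1}$. Then $\E_\alpha F(x_n)\le2\varepsilon+C\beta h$, and the negative part of $F(x_n)$ has mean at most $C\beta h$. Therefore
\[
\E_\alpha|F(x_n)|\le C(\varepsilon+\beta h).
\]

For fixed $x_1,\dots,x_{n-1}$, the function $F$ is $N$-local and bounded by $2$. Apply Proposition \ref{PropLocal} to $F$ and to $|F|$. Since $\kappa\le1/2$, it gives $|(\mu_1-\mu_0)F|\le2\kappa\mu_\alpha|F|+\negl$. Also $(\mu_1-\mu_0)\ell_{n-1}\ge\gamma$. Hence
\[
\frac{d}{d\alpha}\E_\alpha\Psi^{(n)}=n\,\E_\alpha(\mu_1-\mu_0)I\ge n\gamma-Cn\kappa(\varepsilon+\beta h)-\negl.
\]
Integrating over $\alpha$ and returning to the true minimum, we obtain
\[
\E\Upsilon(z)\ge\gamma-C(\kappa\varepsilon+\sqrt{h/n}).
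\]

\emph{The fluctuations.} We use Theorems 2 and 4 of \citet{BBLM2005}, in the following form. Let $\Phi$ be a function of independent variables, and let $\Phi_i'$ be its value when the $i$th variable is resampled. Suppose that $|\Phi-\Phi'_i|\le2$. Put $V=\sum_i\E'(\Phi-\Phi_i')_+^2$, where $\E'$ averages over the new variable. Then, for $K\ge2$, the moment norms satisfy
\[
\|\Phi-\E\Phi\|_{L^K}\le C\big(\sqrt{K\|V\|_{L^{K/2}}}+K\big).
\]
Let the sample come from $\mu_0$ or from $\mu_1$, and put $U=\sup_{\theta\in S}\sum_ig^*_\theta(x_i)$. For $\Phi=U$ we have $V\le2U$, and so $\|U\|_{L^K}\le C(nh+K)$. For $\Phi=\Psi_z$, keep the same maximizer after resampling to get $V\le C(U+nh)$. Hence
\[
\|\Psi_z-\E\Psi_z\|_{L^K}\le C(\sqrt{Knh}+K).
\]
Markov's inequality, applied to both terms of $\Upsilon(z)$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemCheck}]
By \eqref{EqAverage}, $G(\pm u)\le p$. The function $g^+_u$ is $N$-local, with references $0$ and $u$, and $P|g^+_u|\le Cs$. Moreover
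\[
2p-G(u)-G(-u)=\E g^+_u(X+u)-\E g^+_u(X).
\]
So Proposition \ref{PropLocal} gives \eqref{EqCost}.

Let $\theta\in S$. We have $P|g^\pm_\theta|=2P(g^\pm_\theta)_++p-G(\pm\theta)$. By \eqref{EqLin} and Proposition \ref{PropNear}, it follows that $Pg^*_\theta\le Ch$. Proposition \ref{PropLocal} then gives $\mu_\alpha g^*_\theta\le Ch$. For $r\in[0,1]$ it also gives
\[
|G(\pm(\theta+ru))-G(\pm ru)|=|\E g^\pm_\theta(X-ru)|\le C(\Delta+\kappa h).
\]
Combine this with \eqref{EqCost} for $ru$, and with the Lipschitz property of $G$. We get
\begin{equation}\label{EqFlat}
|G(\pm(\theta+ru))-p|+|G(\pm ru)-p|\le C\varepsilon.
\end{equation}
In particular $|\mu_\alpha g^\pm_\theta|\le C\varepsilon$.

For a sample from $\mu_\alpha$, condition on which observations are shifted and apply Lemma \ref{LemUniform} to the two subsamples. The class of order intervals is translation invariant. So the expected uniform deviations of $P_ng^\pm_\theta$ and $P_ng^*_\theta$ from their $\mu_\alpha$-means are at most $C\Delta+Cn^{-1/2}\le C\Delta$. This proves \eqref{EqHyp}.

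Finally, $\|\theta+ru\|_2^2\le C(n^{-c}h+s^2)\le C\varepsilon$, and $|\bar\theta|\le C\Delta$. By \eqref{EqFlat}, the error in Proposition \ref{PropHessian}.i is $O(\kappa\varepsilon)$ along the segments $\pm(\theta+ru)$ and $\pm ru$. Integrate over $r$, and use
\[
(\mu_1-\mu_0)g^\pm_\theta=[G(\pm(\theta+u))-G(\pm\theta)]-[G(\pm u)-p].
\]
This gives the two expansions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemDecouple}]
Divide the paths into three classes: $\{f^+_0=1\}$, $\{f^-_0=1\}$ and the rest. They are almost surely disjoint and have positive probabilities. For each class take an infinite independent sequence from the conditional law. Take also two independent multinomial vectors of class counts. Each vector defines a sample from $P$, formed from the initial segments of the three sequences in random order. The variable $z_n$ depends only on the first vector, so the second sample is independent of it.

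With probability tending to one, the samples differ by three segments of length at most $L\sqrt n$. Apply Lemma \ref{LemUniform} to these segments, given the counts. The difference in the statement is at most $CLn^{1/4}+L^Cn^{1/(2+2H)}$. This is at most $n^{1/3-c}$, because $H>1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemGain}]
The hypotheses imply $s\to0$. Put $a^\pm_j=\tilde f^\pm_{sb_j}-f^\pm_0$, with $\tilde f$ as in \eqref{EqLin}. Let $E$ be the union of the events $\{|\min X|\le s,\ |\max X-\tau|\le s\}$, its image under $X\mapsto-X$, and $\{\|X\|_\infty\le s\}$. The first two have probability $O(s^2)$, by (F4) and the bounded density of $Z$. So does the third, since $(X(0),X(1/2))$ has a bounded density. The event $E$ is invariant under rotations.

Outside $E$, each of $\tilde f^\pm_u$ depends on $u\in\mathcal U$ through its value at only one of $t_+,t_-$. Hence $\tilde f^\pm_u-f^\pm_0=\sum_j\sigma_ja^\pm_j$ outside $E$. By \eqref{EqLin}, $P(\tilde f^\pm_u-f^\pm_u)\le Cd_n$. So the remainder $g^\pm_u-\sum_j\sigma_ja^\pm_j$ is bounded, and it is nonzero with probability at most $Cd_n$. Apply Chernoff's bound to each of the $2^N$ curves. With probability tending to one,
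\begin{equation}\label{EqAdd}
P_ng^\pm_u\ge\sum_j\sigma_jP_na^\pm_j-C(d_n+N/n)\qquad\text{for all }u\in\mathcal U.
\end{equation}
The error term is $o(\sqrt{sN/n})$.

By \eqref{EqLin}, $Pa^\pm_j=O(s^2/N)$ and $P(a_j^\pm)^2\le Cs/N$. Conversely, condition on $X^\circ$ and restrict to $\{R<\tau/2,\ \|X^\circ\|_\infty\le C\}$. This event has positive probability and is independent of each of $t_\pm$, which gives $P(a_j^\pm)^2\ge cs/N$. Two distinct functions among the $a_j^\pm$ can both be nonzero only on $E$. Also, $a_j^\pm\ne0$ requires $t_+$ or $t_-$ to lie in the support of $b_j$. By (F4), all mixed second moments are therefore $O(s^2/N)$.

Take $j\ne j'$, and divide the four sums $nP_na^\pm_j$, $nP_na^\pm_{j'}$ by their standard deviations, which are of order $\sqrt{ns/N}\to\infty$. The resulting means are $O(s^2/\sqrt{sN/n})=o(1)$, and the correlations are $O(s)$. By Lindeberg's theorem the vector converges to a standard normal vector in $\mathbb R^4$, uniformly in $j\ne j'$.

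Call $j$ good if both $nP_na_j^+$ and $nP_na_j^-$ exceed their standard deviations. By Chebyshev's inequality, with probability tending to one there are at least $cN$ good indices. In \eqref{EqAdd}, take $\sigma_j=1$ exactly for those indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoMain}]
Outside a negligible event, all maximizers of $D_n$ lie in $\Theta$. Proposition \ref{PropNear} then gives the bound in sup norm.

\medskip\emph{Upper bounds.} We choose large constants $A$, $B$, $M$, in this order. Let $h_0=Mn^{-1/3}$ if $H>1/2$, and $h_0=L^Bn^{-H/(1+H)}$ if $H\le1/2$. In both cases $h_0\ge L^{B-C_0}\Delta$. For each $h=2^jh_0\le1$, $j\ge0$, we must exclude the curves $\theta\in\Theta$ with $h\le\|\theta\|_1\le2h$.

We first find a direction of improvement. Let $V_N$ be the Fourier multiplier $\psi(k/N)$, where $\psi$ is smooth and even, equals $1$ on $[-1/2,1/2]$, and vanishes outside $(-1,1)$. These operators are uniformly bounded on $L^1$ and $L^\infty$, and $V_1\theta=\bar\theta$. For $N\le n$, comparing $\theta$ with $\theta\dn$ gives
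\[
\|\theta-V_N\theta\|_1\le C(\Delta+LN^{-H}).
\]
Put $\Pi_N=V_N-V_{N/2}$. It follows that there is a power of two $N\ge2$ with
\begin{equation}\label{EqScale}
N^H\le CL/h,\qquad\|\Pi_N\theta\|_1\ge ch/\log^2(3N).
\end{equation}
In particular $N\le n$. Consider
\[
v=-cN^H\log^{-C}(3N)\,Q^{-1}\Pi_N\operatorname{sign}(\Pi_N\theta).
\]
By Proposition \ref{PropHessian}.iv, $|v|_N\le1$. By \eqref{EqScale}, $-\langle Qv,\theta\rangle\ge chN^H\log^{-C}(3N)$. By Proposition \ref{PropHessian}.iii, this inequality survives, with a smaller $c$, if $v$ is replaced by a nearest point in a net of mesh $c\log^{-C}(3N)$. The net is taken in the $|\cdot|_N$-unit ball of the mean-zero trigonometric polynomials of degree at most $N$.

Combine this net with the cells of (F5). For a suitable $\Lambda_N=C\log^C(3N)\ge1$, the curves belonging to a given pair $(h,N)$ are covered by at most $e^{N\Lambda_N}$ deterministic sets $S$ of such curves. Each $S$ lies in one $N$-cell and has a curve $v$ with $\bar v=0$, $|v|_N\le1$ and
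\[
|\langle Qv,v\rangle|\le\Lambda_NN^H,\qquad-\langle Qv,\theta\rangle\ge hN^H/\Lambda_N\quad\text{for all }\theta\in S.
\]

Fix such an $S$. For a number $\Lambda\ge4\Lambda_N^2$ chosen below, put
\[
s=\frac h\Lambda,\qquad u=sv,\qquad\Xi=\frac{h^2N^H}{\Lambda\Lambda_N},\qquad K=\frac{c\,n\,\Xi^2}h=\frac{c\,nh^3N^{2H}}{(\Lambda\Lambda_N)^2}.
\]
Let $\kappa$ and $\varepsilon$ be as in Lemma \ref{LemCheck}. We will check that $K\ge2N\Lambda_N$ and that, for a small enough $c$,
\begin{equation}\label{EqNeed}
\kappa\le1/2,\qquad\varepsilon\le c\,h/(L^{C_1}\Lambda_N).
\end{equation}
These inequalities make $\kappa\varepsilon$ a small multiple of $\Xi$, and they give $\Xi\le h$. So $\sqrt{Kh/n}+K/n$ is a small multiple of $\Xi$ too. By Lemma \ref{LemCheck}, we may take $\gamma=\Xi-C\kappa\varepsilon$ in Proposition \ref{PropTransfer}, and $Pg^\pm_u\ge-\Xi/8-C\kappa\varepsilon$. Apply that proposition, and apply Bernstein's inequality to $P_ng_u^\pm$, using $Pg_u^*\le Ch$. For each fixed $z$ we obtain
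\begin{equation}\label{EqWin}
\Pr\Big(\min_\pm P_ng^\pm_u\ge-\Xi/4\Big)\ge1-Ce^{-K},\qquad\Pr\big(\Upsilon(z)\ge\Xi/2\big)\ge1-Ce^{-K}.
\end{equation}

\emph{Case I: $nh^3N^{2H-1}\ge L^B$.} Take $\Lambda=L^A$. By \eqref{EqScale}, $\kappa\le CL^{C_1+1-A}$. Also $\varepsilon\le h(L^{C_0-B}+n^{-c}+L^{-A})$ and $\Lambda_N\le L^C$. So \eqref{EqNeed} holds when $A$ and $B$ are large, and $K\ge2N\Lambda_N+L^2$ when $B$ is large enough in terms of $A$. Sum the failure probabilities in \eqref{EqWin} over all $S$, all integers $|z|\le n$, and the $O(L^2)$ pairs $(h,N)$. The sum is negligible. By \eqref{EqShift}, outside a negligible event none of these sets contains a maximizer.

If $H\le1/2$, every pair is in Case I. Indeed, \eqref{EqScale} gives
\[
nh^3N^{2H-1}\ge nh^{1+1/H}(CL)^{-1/H}\ge L^B.
\]

\emph{Case II: $nh^3N^{2H-1}<L^B$.} Now $H>1/2$, $N\le L^{B/(2H-1)}$ and $h\le L^Bn^{-1/3}$. Take $\Lambda=4\Lambda_N^2$. Then $\kappa\le n^{-1/4}$. Since $H/(1+H)>1/3$, we also have $\varepsilon\le n^{-c}h$. So \eqref{EqNeed} holds. Because $N^{2H-1}\ge c\Lambda_N^7$, we have $K\ge c\,nh^3N\Lambda_N$. This is at least $2N\Lambda_N$ when $M$ is large.

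Apply the second bound in \eqref{EqWin} to the sample of Lemma \ref{LemDecouple}, conditionally on $z_n$. Returning to the original sample changes $\Upsilon(z_n)$ by at most $2n^{-2/3-c}=o(\Xi)$. This holds for all $S$ at once, outside one event of probability $o(1)$. By \eqref{EqShift}, the probability that some set in Case II contains a maximizer is at most
\[
o(1)+C\sum_{j\ge0}\sum_{N\ge2}\exp(-c\,8^jM^3N).
\]
The double sum tends to $0$ as $M\to\infty$. This proves both upper bounds.

\medskip\emph{Lower bound for $H>1/2$.} By a diagonal argument it suffices to show the following: for every sequence $h=o(n^{-1/3})$, with probability tending to one, the set $S=\{\theta\in\Theta:\|\theta\|_1\le h\}$ contains no maximizer. We may assume that $h\ge n^{-1/3}/L$. Put $s=(hn^{-1/3})^{1/2}$, so that $h=o(s)$ and $ns^3\to0$. Let $N\to\infty$ so slowly that $N\le L$ and $N^5ns^3\to0$.

For $u\in\mathcal U$ we have $\partial_uG(0)=0$. The Cameron--Martin formula and (F3) then give $p-G(\pm u)\le C\|u\|_X^2\le CN^3s^2$. Hence $d_n=o(\sqrt{sN/n})$, and Lemma \ref{LemGain} applies.

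By Proposition \ref{PropNear}, $S$ lies in one $N$-cell. In Lemma \ref{LemCheck} we have $\kappa\varepsilon\le n^{-2/3-c}$. By Proposition \ref{PropHessian}.iii, $|\langle Qu,\theta\rangle|\le CNsh$ on $S$. Apply Proposition \ref{PropTransfer} with $K=N$ to the sample of Lemma \ref{LemDecouple}, conditionally on $z_n$, and return to the original sample as before. Since $2^Ne^{-N}\to0$, with probability tending to one, for all $u\in\mathcal U$,
\[
\Upsilon(z_n)\ge-C\big(Nsh+n^{-2/3-c}+\sqrt{Nh/n}+N/n\big)=-o\big(\sqrt{sN/n}\big).
\]
For the curve $u$ given by Lemma \ref{LemGain}, the right side of \eqref{EqShift} is therefore positive.

\medskip\emph{Lower bound for $H\le1/2$.} Let $\delta=n^{-H/(1+H)}$, so that $n\delta=\delta^{-1/H}$. Fix $A>2C_1$, and take $s=\delta L^{-A}$ and $N=\lfloor n\delta L^{-2A}\rfloor$. Then $\kappa\le L^{C_1-A}$, and \eqref{EqCost} gives $d_n\le C\delta L^{C_1-2A}$. Also $ns/N\to\infty$ and $\sqrt{sN/n}\asymp\delta L^{-3A/2}$. By Lemma \ref{LemGain}, with probability tending to one,
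\begin{equation}\label{EqOverfit}
\max D_n\ge D_n(0)+c\,\delta L^{-3A/2}.
\end{equation}
This step is valid for every $H\in(0,1)$. It is the overfitting described in Section \ref{SecIntroduction}.

Put $h=\delta L^{-2A}$ and $r=\delta L^{-B}$. We show that for large $B$, outside a negligible event, $P_ng^\pm_\theta\le Ch$ for all $\theta$ with $\|\theta\|_1\le r$. Then $D_n(\theta)\le D_n(0)+Ch$, and by \eqref{EqOverfit} no such $\theta$ is a maximizer.

We count the observations $x$ with $x\ge\theta$ and $\min x<0$. The upper barrier and the function $g_\theta^-$ are treated in the same way. We may assume that all observations are regular and bounded by $L$. By (F1) and Chernoff's bound, at most $Cnh$ of them have $-h\le\min x<0$.

For each $y=2^jh\le2L$, $j\ge1$, divide $T$ into equal intervals of length $\eta_y\asymp(y/L)^{1/H}$, with $\omega(\eta_y)\le y/4$. For each such interval $I$, consider the event
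\[
\{y/2<-\min x\le y,\ t_-(x)\in I\}.
\]
By (F1) and (F4), it has probability at most $Cy\eta_y$. Outside a negligible event, each of these polynomially many events contains at most $C(ny\eta_y+L^2)$ observations. If one of its observations satisfies $x\ge\theta$, then $\theta\le-y/4$ on $I$. For each $y$, this can happen for at most $4r/(y\eta_y)$ intervals. Summing over the $O(L)$ values of $y$, the proportion of observations counted is at most
\[
Ch+CLr\Big(1+\frac{L^{2+1/H}}{nh^{1+1/H}}\Big)\le Ch+rL^{C+2A(1+1/H)}.
\]
This is at most $Ch$ when $B$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorCluster}]
If $\|y-m\|_\infty\le\eta$, the sample depth of $y$ involves only the observations within distance $\tau+\eta$ of $m$. These have the same joint law as the corresponding observations in a sample from $m+X$ whose size $n'$ is independent and binomial with parameters $n$ and $\alpha$. On the ball of radius $\eta$, the two sample depths differ by the factor $n'/n$. With probability tending to one, $n'\asymp n$ and all maximizers for the Gaussian sample lie in that ball. The two sets of maximizers then coincide, and Theorem \ref{TeoMain} applies.
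\end{proof}

\end{document}
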